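# Pooling Nuisance Parameterizations for Primal Fixable Causal Effects: Which Robustness Guarantees Can Be Combined

Claude

*Autonomous unpublished manuscript*

## Abstract

The average causal effect of a primal fixable treatment can be estimated from fitted density ratios, from fitted treatment classifiers through Bayes' rule, or from fitted conditional densities. Guo and Nabi showed that these three constructions are protected against different errors. We ask whether one estimator can carry all three protections. We determine, up to constants, the minimax risk of an analyst who holds several nuisance fits and knows only that one of them meets its error bounds. The Bayes-rule and density guarantees can be combined with each other, and with sequential double robustness, at no cost in rate. The additional guarantees of direct ratio estimation cannot be combined with any other. An estimator that keeps one of them must be inconsistent at some fixed law, even if a second fit describes that law exactly. This obstruction is absent for back-door adjustment and already present for the front-door functional. We also construct a targeted minimum loss-based estimator (TMLE) that pools the fits in one backward pass and is efficient whenever one of them satisfies the Bayes-rule or density rate conditions.

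## 1. Introduction

Estimators of causal effects rely on auxiliary functions that must be learned from data. Under hidden confounding, there are often several ways to choose these functions, and the choice determines which errors the final estimate can tolerate.

A leading example is the class of hidden-variable graphs in which the treatment is *primal fixable*, meaning that no bidirected path joins it to one of its children. Effects in this class, which contains the back-door and front-door graphs, were identified by Tian and Pearl (2002). Fulcher et al. (2020) and Bhattacharya et al. (2022) gave doubly robust estimators based on conditional densities. Guo et al. (2023) and Jung et al. (2024) gave estimators that avoid densities. Guo and Nabi (2024) placed three constructions side by side, each with its own consistency regimes and product-rate conditions. In the front-door graph, for instance, direct ratio estimation has four regimes and the Bayes-rule construction has three. An analyst can compute all three sets of fits, but must then choose among them without knowing which conditions hold.

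For back-door adjustment, no such choice is needed. One estimator can be consistent whenever any member of a list of propensity and outcome models is correct (Robins et al., 2007; Han and Wang, 2013; Chan and Yam, 2014). Wang and Tchetgen Tchetgen (2018) raise the analogous question for instrumental variables. For the longitudinal g-formula, Rotnitzky et al. (2017) and Luedtke et al. (2017) obtain *sequential double robustness*, which requires a correct propensity score or a correct regression at each time. Rotnitzky et al. also discuss choosing each nuisance by cross-validation. A separate literature gives minimax bounds for a single black-box fit or learner (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025; Gu et al., 2026). To our knowledge, no earlier result determines which guarantees can be held simultaneously across parameterizations.

Three difficulties arise. *First*, the ratio and density guarantees rely on cancellation between the errors of incorrect functions. Replacing one such function by a better one can destroy the cancellation, so choosing each nuisance by predictive loss is not enough. *Second*, the accuracy of a sequential regression is measured relative to its own fitted pseudo-outcome, which differs between fits. *Third*, a mediator density ratio is a conditional odds ratio, and odds ratios are not collapsible (Greenland et al., 1999).

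We overcome the first two difficulties and show that the third is a real obstruction. Our main result is the pooled minimax rate for every number of mediators, every arrangement of the treatment's district, and arbitrary error bounds. It yields a necessary and sufficient condition for a robustness regime to be combinable with others. For fits without densities, the condition is exactly sequential double robustness.

Section 2 sets up the problem, and Section 3 constructs two pooled estimators. Section 4 gives the minimax rate and its consequences. Section 5 treats efficiency, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Primal fixable effects: from one fit to several

### 2.1 The target and its nuisance components

We observe $n\ge3$ independent copies of $O=(X,A,Z_1,\dots,Z_K,Y)$, listed in topological order. The treatment $A$ is binary and primal fixable, and $Y\in[0,1]$. The target is $\mathbb E[Y(0)]$; the other intervention mean is symmetric.

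Write $Z_0=X$, $Z_{K+1}=Y$ and $H_j=(Z_0,\dots,Z_j)$. Set $w_0=1$. For $k\geq1$, set $w_k=1$ if $Z_k$ lies in the district of $A$, and $w_k=0$ otherwise. Let $I_k=\mathbb I(A=w_k)$. We call $j\in\{0,\dots,K\}$ a *switch* if $w_j\ne w_{j+1}$, and write $\mathcal S$ for the set of switches. Since $X$ contains all non-descendants of $A$, we have $w_1=0$, so $0\in\mathcal S$.

Fix $\kappa\in(0,1/2)$. The model $\mathcal M$ contains all laws that have a density with respect to a fixed $\sigma$-finite product measure and satisfy
$$\kappa\le P(A=1\mid H_K)\le1-\kappa .$$
This is the unrestricted working model of Guo and Nabi, with overlap. It is convex. We write $Pg=\int g\,dP$ and $\|g\|=(Pg^2)^{1/2}$, and $P_n$ is the empirical measure. Constants in $\lesssim$ and $\asymp$ depend only on $K$ and $\kappa$ unless stated otherwise.

The nuisance components are:

- the classifiers $h_j=P(A=1\mid H_j)$ for $0\le j\le K$, with odds $o_j=h_j/(1-h_j)$;
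- the conditional densities $f_k(\cdot\mid H_{k-1},A)$ of $Z_k$ for $1\le k\le K$;
- the ratios $r_k=f_k(Z_k\mid H_{k-1},1)/f_k(Z_k\mid H_{k-1},0)=o_k/o_{k-1}$, with $r_0=o_0$;
- the regressions $B_{k-1}=T_kB_k$, where $B_{K+1}=Y$ and $T_kg=\mathbb E[g\mid H_{k-1},A=w_k]$.

Thus $B_j$ is a function of $H_j$, and $B_K$ is the outcome regression. For $1\le k\le K+1$, define the weights
$$R_k=\prod_{i<k}r_i^{\,w_i-w_k}=\prod_{j<k}o_j^{\,w_j-w_{j+1}} .\tag{1}$$
By Lemmas 1 and 2 of Guo and Nabi, the target is
$$\psi(P)=P\{(1-A)Y+AB_0\},$$
and its efficient influence function is $\Phi=\varphi(R,B)-\psi(P)$, where
$$\varphi(R,B)=(1-A)Y+AB_0+\sum_{k=1}^{K+1}I_kR_k(B_k-B_{k-1}).\tag{2}$$

**Remark 1.** Every law in $\mathcal M$ arises from a primal fixable graph with the given $w$. Let each $Z_k$ have parents $H_{k-1}$, and add $A$ as a parent when $w_k=0$. When $w_k=1$, add instead the hidden noise that generates $A$ from $X$.

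### 2.2 Fits, error budgets and the pooled risk

Fits are trained on an independent sample and treated as fixed.

A *regression fit* consists of classifiers $\hat h_j\in[\kappa,1-\kappa]$ and regressions $\hat B_j\in[0,1]$ for $0\le j\le K$, with $\hat B_{K+1}=Y$. These determine $\hat r_k$ and $\hat R_k$. The Bayes-rule construction fits $\hat h_j$ directly. The ratio construction fits $\hat r_k$ and sets $\hat o_j=\prod_{i\le j}\hat r_i$.

A *density fit* also contains densities $\hat f_k$ for $1\le k\le K$. They satisfy $\hat f_k(\cdot\mid\cdot,1)=\hat r_k\hat f_k(\cdot\mid\cdot,0)$ and $\hat B_{k-1}=\hat T_k\hat B_k$, where $\hat T_k$ integrates against $\hat f_k(\cdot\mid H_{k-1},w_k)$.

A *budget* $\mathbf b$ is a list of error bounds in $[0,1]$. Errors are truncated at one, so a bound of one imposes no restriction. Put $e_j=\log(\hat o_j/o_j)$. The budget of a regression fit has four kinds of entries.

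| Entry | Error it bounds | Indices |
|---|---|---|
| $\varepsilon_j$ | classifier error $\lVert e_j\rVert$ | $0\le j\le K$ |
| $\rho_k$ | ratio error $\lVert\log(\hat r_k/r_k)\rVert=\lVert e_k-e_{k-1}\rVert$ | $1\le k\le K$ |
| $\Delta_j$ | regression error $\lVert\hat B_j-B_j\rVert$ | $0\le j\le K$ |
| $\delta_k$ | stagewise error $\lVert\hat B_{k-1}-T_k\hat B_k\rVert$ | $1\le k\le K$ |

Guo and Nabi use the stagewise errors together with $\Delta_K$. Sequential double robustness uses all the $\Delta_j$.

The budget of a density fit is $(d_0,\dots,d_{K+1})$. Here $d_0$ bounds $\|\hat h_0-h_0\|$ and $d_{K+1}$ bounds $\|\hat B_K-B_K\|$. For $1\le k\le K$, $d_k$ bounds the Hellinger error
$$\mathrm{Hel}_k=\Big[\mathbb E\int\big\{\hat f_k^{1/2}-f_k^{1/2}\big\}^2(z\mid H_{k-1},A)\,dz\Big]^{1/2}.$$
For densities bounded away from zero, this is at most a constant times the $L^2(P)$ error.

**Definition 1.** Let $\mathcal P(F,\mathbf b)$ be the set of laws in $\mathcal M$ at which the fit $F$ meets the budget $\mathbf b$. The *pooled minimax risk* is
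$$\mathfrak M_n(\mathbf b_1,\dots,\mathbf b_J)=\sup_{F_1,\dots,F_J}\ \inf_{\hat\psi}\ \sup_{P\in\bigcup_m\mathcal P(F_m,\mathbf b_m)}\mathbb E_P|\hat\psi-\psi(P)| ,$$
where $F_m$ ranges over fits of the kind described by $\mathbf b_m$.

The estimator sees all the fits, but it is not told which one is accurate.

To state the rate, define for a regression budget
$$\bar\varepsilon_j=\min_{0\le i\le K}\max\big\{\varepsilon_i,\ \rho_k: i\wedge j<k\le i\vee j\big\},\qquad \bar\Delta_j=\min_{j\le i\le K}\max\big\{\Delta_i,\ \delta_k:j<k\le i\big\}.$$
Up to constants, these are the bounds on the classifier and regression errors at $j$ that the triangle inequality gives. Set
$$\Lambda(\mathbf b)=\begin{cases}\displaystyle\max_{j\in\mathcal S}\ \bar\varepsilon_j\bar\Delta_j&\text{for a regression budget},\\[2mm]\displaystyle\max_{w_i\ne w_k}d_id_k&\text{for a density budget}.\end{cases}\tag{3}$$

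## 3. Pooled estimation strategies

### 3.1 A max–min estimator

The one-step estimator based on a fit $F$ is $P_n\varphi_F$, where $\varphi_F=\varphi(\hat R,\hat B)$. Pooling requires control of its bias under mixtures of the laws at which $F$ is accurate. Mixing can enlarge both the ratio errors and the regression errors. The next lemma shows that the bias nevertheless stays within a constant multiple of $\Lambda$.

**Lemma 1.** *There is a constant $C_0=C_0(K,\kappa)$ such that $|P\varphi_F-\psi(P)|\le C_0\Lambda(\mathbf b)$ for every fit $F$, every budget $\mathbf b$, and every $P$ in the convex hull of $\mathcal P(F,\mathbf b)$.*

Write $\mathcal P_m=\mathcal P(F_m,\mathbf b_m)$ and $\Lambda_m=\Lambda(\mathbf b_m)$, and discard any empty $\mathcal P_m$. For each ordered pair of fits, there is a sample average that is nearly an overestimate under the first and nearly an underestimate under the second.

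**Lemma 2.** *For all $m,m'$ there is a function $g_{mm'}(O)$, with range in an interval of length $\lesssim1$, such that*
$$Pg_{mm'}\ge\psi(P)-2C_0\Lambda_m\ \text{ on }\mathcal P_m,\qquad Pg_{mm'}\le\psi(P)+2C_0\Lambda_{m'}\ \text{ on }\mathcal P_{m'} .$$

Our first estimator is
$$\hat\psi^{\rm mm}=\max_m\ \min_{m'}\ P_n\,g_{mm'} .\tag{4}$$
Convex separation was used for functional estimation by Donoho and Liu (1991), and pairwise aggregation over unions of convex sets by Juditsky and Nemirovski (2020). Here the functional is nonlinear and the sets $\mathcal P_m$ need not be convex. Lemma 1 is what makes these ideas applicable.

### 3.2 A pooled targeted minimum loss-based estimator

The functions in (4) come from a separation theorem. Our second estimator is explicit and uses no budgets. It combines iterated targeting (Bang and Robins, 2005) with the device of balancing every candidate model (Han and Wang, 2013).

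Let $[u]=\min\{1,\max\{0,u\}\}$, and mark the components of $F_m$ with a superscript $m$. Set $B^*_{K+1}=Y$. For $k=K+1,\dots,1$, carry out two steps.

*(T1): Selection.* The candidates are $\hat B^m_{k-1}$ for every fit and, when $k\le K$, $\hat T^m_kB^*_k$ for every density fit. Choose the candidate $b$ that minimizes $P_nI_k(B_k^*-b)^2$.

*(T2): Targeting.* Set $B^*_{k-1}=[\,b+\sum_m\theta_m\hat R_k^m\,]$, where $\theta\in\mathbb R^J$ is the minimum-norm solution of
$$P_n\,I_k\hat R_k^m(B_k^*-B_{k-1}^*)=0,\qquad m=1,\dots,J.\tag{5}$$
These equations define a convex minimization problem that always has a solution (Appendix A.6).

The pooled TMLE is
$$\hat\psi^*=P_n\{(1-A)Y+AB_0^*\}\in[0,1].$$
Step (T1) integrates the *updated* downstream regression, so an accurate density remains useful after that regression has changed. Step (T2) ensures that $\hat\psi^*=P_n\varphi(\hat R^m,B^*)$ for every $m$, so no choice among the weights is needed.

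## 4. Minimax rates and robustness behaviors

### 4.1 The pooled rate

Our upper bounds hold on arbitrary Euclidean sample spaces. For the lower bounds, we take $X\in[0,1]$ with Lebesgue measure, a binary outcome, and mediators with eight possible values.

**Theorem 3.** *Let $J\ge2$.*

1. *For any fits and budgets, any $m$, and any $P\in\mathcal P_m$,*
$$\mathbb E_P|\hat\psi^{\rm mm}-\psi(P)|\lesssim\Lambda(\mathbf b_m)+\sqrt{(\log J)/n}.$$
2. *For every budget $\mathbf b$ there are a fit $F$ and a law $\bar P\in\mathcal M$ such that, for every $n$ and every estimator $\hat\psi$,*
$$\sup_{P\in\mathcal P(F,\mathbf b)}\mathbb E_P|\hat\psi-\psi(P)|+\mathbb E_{\bar P}|\hat\psi-\psi(\bar P)|\ \ge\ \frac{1-2\kappa}{12}\,\Lambda(\mathbf b).$$
3. *With constants that also depend on $J$,*
$$\mathfrak M_n(\mathbf b_1,\dots,\mathbf b_J)\asymp\max_m\Lambda(\mathbf b_m)+n^{-1/2}.$$

The estimator in part 2 may depend on $\bar P$. The lower bound therefore holds even when the only competitor of $F$ is a completely specified law.

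The budgets need not be known. Let $\mathbf b_m(P)$ list the actual errors of $F_m$ at $P$.

**Corollary 4.** *There is an estimator $\hat\psi$, depending only on the fits and the data, such that for all $P\in\mathcal M$,*
$$\mathbb E_P|\hat\psi-\psi(P)|\lesssim\min_m\Lambda(\mathbf b_m(P))+\sqrt{(\log J+\log\log n)/n}.$$

A *regime* is a budget with entries in $\{0,1\}$, that is, a list of components declared correct. Call a regime *poolable* if the pooled risk of two fits, each with that regime, tends to zero.

**Corollary 5.** *A regression regime is poolable if and only if, at every switch $j$, at least one of the following holds:*

- *$\hat h_j$ is declared correct, or is joined to a correct classifier by correct ratios;*
- *$\hat B_j$ is declared correct, or is joined to a later correct regression by correct stagewise steps.*

*A density regime is poolable if and only if it declares correct all components with $w_k=0$, or all components with $w_k=1$.*

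*For any finite list of fits, one estimator is uniformly root-$n$ consistent over all poolable regimes of all the fits. For any other regime, there is a fit such that every estimator uniformly consistent under that regime is inconsistent at one fixed law.*

### 4.2 Special cases and connections to earlier guarantees

For this subsection, write $\rho_0=\varepsilon_0$ and $\delta_{K+1}=\Delta_K$, and set to one the entries that a construction does not control. The middle column below bounds the one-step bias when the analyst commits to a single fit. It follows from Lemma 3 of Guo and Nabi, restated as (A2) below.

| Construction | Bias bound with one fit | Pooled rate $\Lambda$ |
|---|---|---|
| Bayes' rule | $\max\{\varepsilon_j\delta_k: j\in\mathcal S,\ j<k\}$ | the same |
| Densities | $\max\{d_id_k:w_i\neq w_k\}$ | the same |
| Direct ratios | $\max\{\rho_i\delta_k:i<k,\ w_i\ne w_k\}$ | $\max\{\rho_i\delta_k:i<k,\ w_i,\dots,w_k\text{ not all equal}\}$ |

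For direct ratios, pooling adds a product for every pair of variables at the same level that are separated by a variable at the other level. With one switch, as in back-door adjustment, there is no such pair. With two or more switches there is one, say $i<k$.

Take $\rho_i=\delta_k=n^{-a}$ with $0<a<1/4$, and let the other ratio and stagewise errors vanish. The one-step estimator based on this fit is exactly unbiased and asymptotically efficient. If the analyst knows only that one of two fits is this accurate, the minimax risk is of order $n^{-2a}$. The exponent can be arbitrarily close to zero.

**Example 1.** In the front-door graph, $K=1$, $Z_1=M$ and $w=(1,0,1)$. The four ratio regimes in Section 4.4 of Guo and Nabi are
$$\delta_1=\delta_2=0,\qquad\rho_0=\delta_2=0,\qquad\rho_0=\rho_1=0,\qquad\rho_1=\delta_1=0.$$
The first three are also Bayes-rule regimes, and they are poolable. The fourth is not.

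To see why, take $\hat r_1=1$ and $\hat B_0=\hat B_1=1/2$. Let $M$ be a rapidly oscillating binary function of $X$ that is correlated with $A$, and let $Y=M$. The fourth regime holds, and the causal effect is zero. A sample from this law looks like one from a law in which $X$ is irrelevant and $A$ affects $M$. Under that law the effect is nonzero. If a second fit describes it, no estimator can be accurate for both fits.

The construction uses the rapidly varying covariate effects of Robins and Ritov (1997). The case $\hat r_1=1$ is also related to the hardness of conditional independence testing (Shah and Peters, 2020).

**Example 2.** Figure 2(d) of Guo and Nabi has $w=(1,0,1,0)$. Their worked example lists four sufficient sets for the ratio construction. The set of all ratios and the set of all regressions are poolable. The mixed regimes $\rho_1=\delta_1=\delta_3=0$ and $\rho_0=\rho_2=\delta_2=0$ are not: both fail the criterion at $j=1$.

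## 5. On the efficiency of the pooled TMLE

In this section, constants may also depend on $J$. Put $\tau=\sqrt{(\log n)/n}$ and $\omega_k^m=\|\hat R_k^m-R_k\|$. Let
$$\eta_k=\min\Big\{\max_{k-1\le j\le K}\ \min_m\|\hat B_j^m-B_j\|,\ \ \min_{m}\mathrm{Hel}^m_k\Big\}.$$
The last minimum runs over density fits. It is omitted if there are none or if $k=K+1$.

**Theorem 6.** *For every $P\in\mathcal M$, with probability at least $1-1/n$,*
$$|\hat\psi^*-\psi(P)-P_n\Phi|\lesssim\min_m\sum_{k=1}^{K+1}(\omega_k^m+\tau)(\eta_k+\tau).$$

**Corollary 7.** *Suppose that some $F_m$ meets a density budget $\mathbf b$, or a regression budget $\mathbf b$ with $\Delta_j=1$ for $j<K$. Then*
$$\mathbb E_P|\hat\psi^*-\psi(P)|\lesssim\Lambda(\mathbf b)+\tau .$$
*Suppose also that $\Lambda(\mathbf b)=o_P(n^{-1/2})$ and that all $\omega^m_k$ and $\eta_k$ are $o_P((\log n)^{-1/2})$. Then*
$$\hat\psi^*-\psi(P)=P_n\Phi+o_P(n^{-1/2}).$$
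*In that case, let $\hat m$ minimize $\sum_{j\in\mathcal S}P_n(A-\hat h_j^m)^2$. The sample variance of $\varphi(\hat R^{\hat m},B^*)$ is consistent for $P\Phi^2$.*

The first statement covers all three rows of the table in Section 4.2. For them, the pooled TMLE attains the pooled minimax rate up to a factor $\sqrt{\log n}$ on the parametric term.

The efficiency conditions hold if one fit satisfies the polynomial rate conditions of Guo and Nabi's Section 4.2, or those of their Section 4.3 with density errors in Hellinger distance. The remaining fits may be arbitrarily wrong. Cross-fitting, with the estimates averaged over a fixed number of folds, makes use of the full sample.

## 6. Discussion

An analyst need not choose between the Bayes-rule and density constructions, since one estimator has the guarantees of both. The extra protection of direct ratio estimation requires committing in advance to a particular fit. That commitment may be reasonable when a ratio is known from the study design. Theorem 3 shows that the data cannot, in general, make it for the analyst.

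Our results have several limits. The lower bounds concern worst-case fits in the unrestricted model, and smoothness or graphical independence restrictions may permit more pooling. They also concern the accuracy of given fitted functions. A learner known to be accurate for every pseudo-outcome would be a stronger resource. The max–min estimator is an existence result, and we have not shown that the explicit TMLE keeps guarantees that rest on $\Delta_j$ for $j<K$. Finally, our constants depend on $K$, and we have not studied finite-sample performance.

## Appendix A. Proofs

### A.1 Remainder identities

By overlap, all true and fitted odds, ratios and weights are bounded above and away from zero. Hence $|e_j|\asymp|\hat h_j-h_j|$. For functions $g$ of $H_K$, we also have $P(I_kg^2)\asymp\|g\|^2$. With Jensen's inequality, this shows that each $T_k$ has operator norm $\lesssim1$ on $L^2(P)$.

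Let $P^w$ be the finite measure that draws $X$ from $P(dx,A=1)$ and then each $Z_k$ from its law given $H_{k-1}$ and $A=w_k$. Under $P^w$, the sequence $(B_k)$ is a martingale. Comparing densities in (1) gives
$$P(I_kR_kg)=P^wg\qquad\text{for bounded }g(H_k).\tag{A1}$$
Taking $k=K+1$ shows that $P^wg\asymp Pg$ for nonnegative $g(H_K)$.

By (A1),
$$\sum_kP\{I_kR_k(\hat B_k-\hat B_{k-1})\}=P^w(Y-\hat B_0)=P\{A(B_0-\hat B_0)\}.$$
Substituting in (2) gives the remainder formula of Guo and Nabi:
$$P\varphi(\hat R,\hat B)-\psi(P)=\sum_{k=1}^{K+1}P\{I_k(\hat R_k-R_k)(T_k\hat B_k-\hat B_{k-1})\}.\tag{A2}$$

We also need a form analogous to the drift of Rotnitzky et al. (2017). Put $D_j=\hat B_j-B_j$, so that $D_{K+1}=0$. Put $G_k=\hat R_k/R_k$ and $G_0=1$, and let
$$\xi_j=\sum_{k>j}I_k\hat R_k(\hat B_{k-1}-\hat B_k).$$
By (1), $G_{j+1}=G_j\exp\{(w_j-w_{j+1})e_j\}$. Thus $G_{j+1}=G_j$ off $\mathcal S$, and $|G_{j+1}-G_j|\lesssim|e_j|$ on $\mathcal S$.

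For bounded $g(H_j)$, (A1) and the martingale property give $P(g\xi_j)=\sum_{k>j}P^w\{gG_k(D_{k-1}-D_k)\}$. Summing by parts,
$$P(g\xi_j)=P^w(gG_{j+1}D_j)+\sum_{i\in\mathcal S,\ i>j}P^w\{g(G_{i+1}-G_i)D_i\}.\tag{A3}$$
Since $P\varphi_F-\psi(P)=P^wD_0-P\xi_0$, the case $j=0$, $g=1$ gives
$$|P\varphi_F-\psi(P)|\lesssim\sum_{j\in\mathcal S}t_j,\qquad t_j:=P|(\hat h_j-h_j)D_j| .\tag{A4}$$

### A.2 Proof of Lemma 1

*Regression fits.* Let $P\in\mathcal P(F,\mathbf b)$. Summing the increments $e_k-e_{k-1}$ gives $\|e_j\|\lesssim\bar\varepsilon_j$. Iterating the identity $D_{k-1}=(\hat B_{k-1}-T_k\hat B_k)+T_kD_k$ gives $\|D_j\|\lesssim\bar\Delta_j$. By (A3) and the Cauchy–Schwarz inequality, every $g(H_j)$ with $|g|\le1$ therefore satisfies
$$|P\{g(\hat h_j-A)\}|\lesssim\bar\varepsilon_j(Pg^2)^{1/2},\qquad|P(g\xi_j)|\lesssim\bar\Delta_j(Pg^2)^{1/2}+\Lambda(\mathbf b).\tag{A5}$$
For fixed $g$, the left sides are convex in $P$ and the right sides are concave. Hence (A5) holds, with the same constants, on the whole convex hull.

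Now let $P$ belong to the hull, and let $h_j$, $D_j$ and $t_j$ refer to this law. Taking $g=\hat h_j-h_j$ in the first inequality gives $\|\hat h_j-h_j\|\lesssim\bar\varepsilon_j$.

Next take $g=|\hat h_j-h_j|\operatorname{sign}(D_j)$. The first term on the right of (A3) is then $\gtrsim t_j$. The second inequality in (A5) gives
$$t_j\lesssim\bar\Delta_j\bar\varepsilon_j+\Lambda(\mathbf b)+\sum_{i\in\mathcal S,\ i>j}t_i .$$
Backward induction over $\mathcal S$ shows that $t_j\lesssim\Lambda(\mathbf b)$ at every switch. The claim follows from (A4).

*Density fits.* The quantity $\mathrm{Hel}_k^2$ is the squared Hellinger distance between $P_{A,H_k}$ and $P_{A,H_{k-1}}\otimes\hat f_k$. Both measures are linear in $P$, and squared Hellinger distance is jointly convex. Hence $\mathrm{Hel}_k\lesssim d_k$ on the hull.

The argument used above for $\hat h_j-A$ applies to $\hat h_0-A$ and to $I_{K+1}(\hat B_K-Y)$. It gives $\|\hat h_0-h_0\|\lesssim d_0$ and $\|\hat B_K-B_K\|\lesssim d_{K+1}$ on the hull.

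Total variation is at most Hellinger distance, so $\|T_k\hat B_k-\hat B_{k-1}\|\lesssim d_k$ for $k\le K$. Writing $f_{k,a}=f_k(\cdot\mid H_{k-1},a)$, we also have
$$(\hat r_k^{1/2}-r_k^{1/2})f_{k,0}^{1/2}=\hat r_k^{1/2}\big(f_{k,0}^{1/2}-\hat f_{k,0}^{1/2}\big)+\big(\hat f_{k,1}^{1/2}-f_{k,1}^{1/2}\big).$$
Squaring, integrating and using overlap gives $\|\hat r_k-r_k\|\lesssim d_k$. By (1),
$$\|\hat R_k-R_k\|\lesssim\max\{d_i:i<k,\ w_i\ne w_k\}.\tag{A6}$$
The claim follows from (A2) and the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Lemma 2 and Theorem 3, part 1

We first show that $\psi$ is Lipschitz on $\mathcal M$ in the $L^1$ distance between densities. Given $P,P'\in\mathcal M$, let $F'$ consist of the true classifiers $h_j'$ and regressions of $P'$. Then $\psi(P')=P'\varphi_{F'}$. With $g=\operatorname{sign}(h'_j-h_j)$,
$$P|h_j'-h_j|=(P-P')\{g(h_j'-A)\}\le\|P-P'\|_1 .$$
Since $\varphi_{F'}$ is bounded, (A4) gives $|\psi(P)-\psi(P')|\le L\|P-P'\|_1$ with $L\lesssim1$.

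Fix $m$ and $m'$. Let $P$ and $P'$ range over the convex hulls of $\mathcal P_m$ and $\mathcal P_{m'}$, respectively. Define the affine maps
$$\ell(P)=P\varphi_{F_m}-C_0\Lambda_m,\qquad u(P')=P'\varphi_{F_{m'}}+C_0\Lambda_{m'} .$$
By Lemma 1,
$$\ell(P)-u(P')\le\psi(P)-\psi(P')\le L\|P-P'\|_1.$$
In $L^1\times\mathbb R$, the convex set of pairs $(P-P',\ \ell(P)-u(P'))$ is thus disjoint from the open convex cone $\{(v,t):t>L\|v\|_1\}$.

By the Hahn–Banach theorem, some continuous linear functional is positive on the cone and nonpositive on that set. It is positive at $(0,1)$, so it can be scaled to the form $(v,t)\mapsto t-\int gv$ with $g\in L^\infty$. Positivity on the cone gives $|g|\le L$. Nonpositivity on the set gives
$$\sup_P\{\ell(P)-Pg\}\le\inf_{P'}\{u(P')-P'g\}.$$
Define $g_{mm'}$ by adding to $g$ a constant between the two sides. Then $Pg_{mm'}\ge\ell(P)$ and $P'g_{mm'}\le u(P')$. A second application of Lemma 1 proves Lemma 2.

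If $P\in\mathcal P_{m_0}$, then
$$\psi(P)-2C_0\Lambda_{m_0}\le\min_{m'}Pg_{m_0m'}\le\max_m\min_{m'}Pg_{mm'}\le\max_mPg_{mm_0}\le\psi(P)+2C_0\Lambda_{m_0}.$$
Replacing $P$ by $P_n$ changes the middle term by at most $\max_{m,m'}|(P_n-P)g_{mm'}|$. By Hoeffding's inequality, its expectation is $\lesssim\sqrt{(\log J)/n}$. ∎

### A.4 Proof of Theorem 3, parts 2 and 3

Part 2 is trivial when $\Lambda(\mathbf b)=0$, so assume $\Lambda(\mathbf b)>0$. We first treat a regression budget. Write $\tilde a=2a-1$ for $a\in\{0,1\}$.

*Step 1: choosing the stages.* Fix a switch $j$ that attains (3), and define three indices:

- $s$ is the largest $k\in\{1,\dots,j\}$ with $\rho_k\ge\bar\varepsilon_j$, or $0$ if there is none;
- $t$ is the smallest $k\in\{j+1,\dots,K\}$ with $\rho_k\ge\bar\varepsilon_j$, or $K+1$ if there is none;
- $l$ is the smallest $k\in\{j+1,\dots,K\}$ with $\delta_k\ge\bar\Delta_j$, or $K+1$ if there is none.

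Then $\rho_k<\bar\varepsilon_j$ for $s<k<t$, and $\delta_k<\bar\Delta_j$ for $j<k<l$. The definitions of $\bar\varepsilon_j$ and $\bar\Delta_j$ therefore imply
$$\varepsilon_i\ge\bar\varepsilon_j\quad(s\le i<t),\qquad\Delta_i\ge\bar\Delta_j\quad(j\le i<l).\tag{A7}$$
Put $\alpha=1-2\kappa$, $\beta=\bar\varepsilon_j/3$ and $\gamma=\bar\Delta_j$.

*Step 2: the laws.* Let $U,V,\tilde A\in\{\pm1\}$ have joint mass function
$$p(u,v,\tilde a)=(1+\beta uv)(1+\alpha v\tilde a)/8 .$$
Let $\zeta$ be a fair sign and $X'$ be uniform on $[0,1]$, independent of each other and of $(U,V,A)$. Given all these variables, let $S$ be a sign with mean $\gamma\zeta U$. Set $Y=(1+S)/2$.

Divide $[0,1]$ into $N$ equal cells, and let $\lambda:[0,1]\to\{\pm1\}$ be constant on each cell. Define $P_\lambda$ by recording the following quantities.

| Variable | Quantity recorded |
|---|---|
| $Z_0$ | $X'$ |
| $Z_s$ | $W=\lambda(X')U$ |
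| $Z_j$ | $\zeta$ and $U\,\mathbb I(\zeta=-1)$ |
| $Z_{j+1}$ | $U$ |
| $Z_t$ | $V$ |
| $Z_l$ | $S$ |

Rows with the same index are combined. Rows with index $K+1$ are omitted, and unused mediators are constant. Each mediator takes at most eight values. The covariate lies in the product of $[0,1]$ and a finite set, which we identify with $[0,1]$.

Define $\bar P$ in the same way, but with $W$ an independent fair sign. This law does not depend on $N$. It is the average of the two laws with constant $\lambda$.

*Step 3: the fit meets its budget.* Under $P_\lambda$, the history $H_i$ determines $U$ once $i\ge s$. Given $U$, the variables $(X',\zeta,S)$ are independent of $(V,A)$. Also $\mathbb E[\zeta U\mid H_{j-1},A]=0$ when $j\ge1$. Hence
$$h_i=\begin{cases}1/2,&i<s,\\(1+\alpha\beta U)/2,&s\le i<t,\\(1+\alpha V)/2,&i\ge t,\end{cases}\qquad B_i=\begin{cases}1/2,&i<j,\\(1+\gamma\zeta U)/2,&j\le i<l,\\(1+S)/2,&i\ge l.\end{cases}$$
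In particular $P_\lambda\in\mathcal M$, and so $\bar P\in\mathcal M$.

Let $F$ be given by these formulas with $\beta=\gamma=0$. It does not depend on $\lambda$.

The error $e_i$ vanishes outside $s\le i<t$. Inside this range it is the same function of $U$ for every $i$, with absolute value
$$\log\frac{1+\alpha\beta}{1-\alpha\beta}\le3\beta=\bar\varepsilon_j.$$
The ratio errors therefore vanish except at $s$ and $t$, where they are at most $\bar\varepsilon_j$.

The regression errors equal $\gamma/2$ for $j\le i<l$ and vanish elsewhere. The stagewise errors vanish except at $l$, where the error is $\gamma/2$. By (A7) and the choice of $s,t,l$, every $P_\lambda$ belongs to $\mathcal P(F,\mathbf b)$.

*Step 4: the targets differ.* The term $P\{(1-A)Y\}$ is the same under all these laws. The other term of $\psi$ is $P^wB_j$, and $P^w$ has total mass $1/2$.

Under $P_\lambda^w$, the sign $\zeta$ is fair and independent of $U$. So this term equals $1/4$.

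Under $\bar P$, the regression at $j+1$ is $Y$ if $l=j+1$, and $(1+\gamma\zeta U)/2$ otherwise. In both cases,
$$B_j=\tfrac12\big\{1+\gamma\zeta\,\mathbb E_{\bar P}[U\mid H_j,A=w_{j+1}]\big\}.$$
The history $H_j$ contains neither $V$ nor $S$, and $(X',W)$ is independent of everything else. The conditional mean is therefore $U$ when $\zeta=-1$, and $\alpha\beta\tilde w_{j+1}$ when $\zeta=1$.

Under $\bar P^w$, the pair $(\zeta,\ U\mathbb I(\zeta=-1))$ is drawn from its law given $A=w_j$. So $\zeta$ is fair, and $U$ has mean $\alpha\beta\tilde w_j$ given $\zeta=-1$. It follows that
$$\bar P^wB_j=\frac14+\frac{\alpha\beta\gamma}{8}(\tilde w_{j+1}-\tilde w_j).$$
Thus $\psi(P_\lambda)$ does not depend on $\lambda$. Because $j$ is a switch,
$$|\psi(\bar P)-\psi(P_\lambda)|=\frac{\alpha\beta\gamma}{4}=\frac{1-2\kappa}{12}\Lambda(\mathbf b).$$

*Step 5: the samples are indistinguishable.* Choose the values of $\lambda$ on the cells as independent fair signs. If $X_1',\dots,X_n'$ fall in distinct cells, then $W_1,\dots,W_n$ are fair signs, independent of one another and of all other variables. So the total variation distance between $\mathbb E_\lambda P_\lambda^n$ and $\bar P^n$ is at most $n^2/N$.

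Integrate the triangle inequality against the common part of these two laws. This gives
$$\mathbb E_\lambda\mathbb E_{P_\lambda}|\hat\psi-\psi(P_\lambda)|+\mathbb E_{\bar P}|\hat\psi-\psi(\bar P)|\ge(1-n^2/N)\,|\psi(\bar P)-\psi(P_\lambda)| .$$
Letting $N\to\infty$ proves part 2 for regression budgets.

*Density budgets.* Take $i<k$ attaining (3), and put $\beta=\alpha d_i$ and $\gamma=d_k$. Let $U$ be a fair sign, independent of the uniform variable $X'$. Given $(U,X')$, let $\tilde A$ and $S$ be independent signs with means $\beta U$ and $\gamma U$. Record $X'$ in $Z_0$, $W=\lambda(X')U$ in $Z_i$, and $S$ in $Z_k$, with the same conventions as before. Set $Y=(1+S)/2$. Define $\bar P$ by making $W$ an independent fair sign.

Let $F$ be the exact density fit of the law with $\beta=\gamma=0$. The squared Hellinger distance between a fair sign and a sign with mean $x$ is $2-\sqrt{1+x}-\sqrt{1-x}\le x^2$. So the errors of $F$ at $P_\lambda$ are at most $\beta$ at $i$, at most $\gamma$ at $k$, and zero elsewhere. Overlap holds because $\beta\le\alpha$.

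After normalizing $P^w$, the mean of $S$ is $\beta\gamma\tilde w_i$ for $P_\lambda$ and $\beta\gamma\tilde w_k$ for $\bar P$. The targets thus differ by $\beta\gamma/2=\alpha\Lambda(\mathbf b)/2$. Step 5 applies unchanged.

*Part 3.* The upper bound is part 1. For the lower bound, assign the fit from part 2 to the budget with the largest $\Lambda$. Assign the exact nuisances of $\bar P$ to any other budget, using ratios equal to one off the support. The union in Definition 1 then contains $\bar P$, so $\mathfrak M_n\gtrsim\max_m\Lambda(\mathbf b_m)$.

Finally, let $A$ be fair and independent of $X$, let the mediators be constant, and let $Y=\mathbb I(X>1/2)$. One fit is exact for every density of $X$, and $\psi(P)=P(X>1/2)$. The two-point bound for a Bernoulli mean gives $\mathfrak M_n\gtrsim n^{-1/2}$. ∎

### A.5 Proofs of Corollaries 4 and 5

For Corollary 4, list each fit once with every budget whose entries lie in $\{2^{-v}:v=0,\dots,\lceil\log_2n\rceil\}$. The list has at most $J(2+\log_2n)^{4K+2}$ items. Rounding an error $x$ up to this grid gives at most $2x+1/n$. Rounding therefore replaces $\Lambda$ by at most $4\Lambda+5/n$. Apply Theorem 3, part 1.

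For Corollary 5, a regime has $\Lambda\in\{0,1\}$, and the stated criteria say exactly that $\Lambda=0$. Apply part 1 to the finite list of all fits paired with all such regimes. This gives the positive assertions.

If $\Lambda=1$, part 3 shows that the regime is not poolable. For the last assertion, truncate the estimator to $[0,1]$, so that consistency implies convergence in mean. Then apply part 2, in which $F$ and $\bar P$ do not depend on $n$. ∎

### A.6 Proofs of Theorem 6 and Corollary 7

*The targeting equations have a solution.* At stage $k$, write $y=B_k^*$ and $u_\theta=b+\sum_m\theta_m\hat R_k^m$. Let $\Gamma(u)=\int_0^u[v]\,dv$, and consider
$$\theta\mapsto P_nI_k\{\Gamma(u_\theta)-yu_\theta\}.$$
This function is convex and continuously differentiable. It is bounded below because $y\in[0,1]$, and it is quadratic on each of finitely many polyhedra that cover $\mathbb R^J$. A quadratic bounded below on a polyhedron attains its minimum there (Frank and Wolfe, 1956). Hence a minimizer exists, and the minimizers are exactly the solutions of (5).

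*Targeting does not increase the squared loss.* Write $b^*=[u_\theta]=B_{k-1}^*$. Since $y\in[0,1]$, we have $(u_\theta-b^*)(y-b^*)\le0$ pointwise. Equation (5) gives $P_nI_k(u_\theta-b)(y-b^*)=0$. Subtracting,
$$P_nI_k(b^*-b)(y-b^*)\ge0.$$
Expand $(y-b)^2$ around $b^*$ and use (T1). This gives
$$P_nI_k(B_k^*-B_{k-1}^*)^2\le P_nI_k(B_k^*-b')^2\qquad\text{for every candidate }b'.\tag{A8}$$

*An empirical process bound.* Call a uniformly bounded class *VC type* if its $L^2(\nu)$ covering numbers at radius $x\le1$ are at most $(C/x)^C$ for every probability measure $\nu$. This property is preserved by finite unions and bounded Lipschitz combinations. It is also preserved by a fixed Markov kernel $T$, since $\|Tg-Tg'\|_{L^2(\nu)}\le\|g-g'\|_{L^2(\nu\otimes T)}$.

The span of $\hat R_k^1,\dots,\hat R_k^J$, truncated to $[-1,1]$, is VC type (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). This truncation does not change $[u_\theta]$, because $b\in[0,1]$. By backward induction, all candidates and all $B_k^*$ lie in deterministic VC type classes, with constants depending only on $K$ and $J$. These classes are finite unions of families that are pointwise continuous in a Euclidean parameter, so they are pointwise measurable.

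For such a class, Corollary 5.1 of Chernozhukov et al. (2014) gives
$$\mathbb E\sup_{\|g\|\le\sigma}|(P_n-P)g|\lesssim\tau\sigma\qquad\text{for }\sigma\ge\tau .$$
By Bousquet's (2002) inequality, the supremum itself is $\lesssim\tau\sigma$ with probability at least $1-n^{-c}$, for any fixed $c$. A union bound over dyadic values of $\sigma$ gives an event of probability at least $1-1/n$ on which
$$|(P_n-P)g|\lesssim\tau(\|g\|+\tau)\tag{A9}$$
for every $g$ in the finitely many VC type classes used below. We work on this event.

*Stagewise errors.* Let $\|g\|_k^2=P(I_kg^2)$. For a candidate $b'$, put
$$x=\|B_{k-1}^*-T_kB_k^*\|_k,\qquad x'=\|b'-T_kB_k^*\|_k,$$
and let $g=I_k\{(B_k^*-B_{k-1}^*)^2-(B_k^*-b')^2\}$. Then $Pg=x^2-x'^2$ and $\|g\|\le2(x+x')$, while $P_ng\le0$ by (A8). So (A9) gives $x^2-x'^2\lesssim\tau(x+x'+\tau)$, and hence $x\lesssim x'+\tau$. By overlap,
$$v_k:=\|B_{k-1}^*-T_kB_k^*\|\lesssim\min_{b'}\|b'-T_kB_k^*\|+\tau.\tag{A10}$$

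Boundedness of the operators $T_l$ gives $\|B_k^*-B_k\|\lesssim\sum_{l>k}v_l$. Taking $b'=\hat B_{k-1}^m$ in (A10) therefore gives
$$v_k\lesssim\min_m\|\hat B_{k-1}^m-B_{k-1}\|+\sum_{l>k}v_l+\tau .$$
Taking $b'=\hat T_k^mB_k^*$ gives $v_k\lesssim\mathrm{Hel}_k^m+\tau$. Backward induction on the first bound, combined with the second, shows that $v_k\lesssim\eta_k+\tau$.

*The expansion.* By (5), for every $m$,
$$\hat\psi^*-\psi(P)-P_n\Phi=(P_n-P)\{\varphi(\hat R^m,B^*)-\varphi(R,B)\}+\{P\varphi(\hat R^m,B^*)-\psi(P)\}.$$
By (A9), the first term is $\lesssim\tau\sum_k(\omega_k^m+\eta_k+\tau)$ in absolute value. By (A2), the second is $\lesssim\sum_k\omega_k^m(\eta_k+\tau)$. This proves Theorem 6.

*Corollary 7.* For a density budget, (A6) and $\eta_k\lesssim d_k$ give $\sum_k\omega_k^m\eta_k\lesssim\Lambda(\mathbf b)$.

For a regression budget, (1) gives $\omega_k^m\lesssim\max\{\bar\varepsilon_j:j\in\mathcal S,\ j<k\}$. If $\Delta_j=1$ for $j<K$, then $\bar\Delta_j$ is nonincreasing in $j$. Hence $\eta_k\lesssim\bar\Delta_j$ for all $j<k$, and again $\sum_k\omega_k^m\eta_k\lesssim\Lambda(\mathbf b)$.

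The risk bound and the asymptotic expansion now follow from Theorem 6, applied conditionally on the training sample, because $\hat\psi^*$ and $\Phi$ are bounded.

For the variance, (1) shows that consistent weights for $F_m$ imply consistent classifiers at all switches. For every fit,
$$P(A-\hat h_j)^2=P(A-h_j)^2+\|\hat h_j-h_j\|^2.$$
Since $J$ is fixed, the selected fit $F_{\hat m}$ also has consistent classifiers at all switches, and so it has consistent weights. Together with the consistency of $B^*$, this gives $\|\varphi(\hat R^{\hat m},B^*)-\varphi(R,B)\|=o_P(1)$. Applying (A9) to $\varphi(\hat R^{\hat m},B^*)$ and to its square completes the proof. ∎
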